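\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode,algorithm}
\newcommand{\bO}{{\mathcal{O}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\title{Solving Polyak-{\L}ojasiewicz Min-Max Games at a Near-Optimal Rate for Every Strength of Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns smooth zero-sum games in which the maximizing player's objective satisfies the Polyak-{\L}ojasiewicz (PL) condition with constant $\mu$. The cost of finding an $\varepsilon$--stationary point is known when a single Lipschitz constant describes the game. We determine it for deterministic algorithms, up to logarithms, in terms of the three block constants $L_{11},L_{12},L_{22}$. Let $\kappa=L_{22}/\mu$ and $B=L_{12}/\sqrt{L_{11}L_{22}}$, and let $\Delta_g$ be the initial gap. For $B\ge1$ the answer is $(\kappa\sqrt B+\sqrt\kappa B)L_{11}\Delta_g\varepsilon^{-2}$ gradients. The corresponding factor is $\kappa^2B^2$ for multi-step gradient descent ascent and $\kappa B^2$ for smoothed gradient descent ascent. Our algorithm builds a preconditioner from gradients alone, using the fact that a strong coupling is necessarily close to bilinear.
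\end{abstract}

\section{Problem Formulation}
We study the zero-sum game
\begin{align}
\min_{\theta\in\mathbb R^{d_1}}\ \max_{\alpha\in\mathbb R^{d_2}}\ f(\theta,\alpha),\label{eq:game}
\end{align}
where $f$ need not be convex in $\theta$ or concave in $\alpha$. The solution concept and the class of games are those of Sanjabi, Razaviyayn and Lee \cite{SRL}, except that second derivatives are not required.

\begin{definition}[Approximate Stationarity]
A pair $(\theta,\alpha)$ is $\varepsilon$--stationary if $\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon$ and $\|\nabla_\alpha f(\theta,\alpha)\|\le\varepsilon$.
\end{definition}

\begin{assumption}\label{as:smooth}
The function $f$ is continuously differentiable. The map $\nabla_\theta f$ is $L_{11}$-Lipschitz in $\theta$ and $L_{12}$-Lipschitz in $\alpha$. The map $\nabla_\alpha f$ is $L_{12}$-Lipschitz in $\theta$ and $L_{22}$-Lipschitz in $\alpha$. The three constants are positive.
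\end{assumption}

\begin{definition}[PL-Game]
We call \eqref{eq:game} a PL-game if Assumption~\ref{as:smooth} holds, the maximum $g(\theta)\triangleq\max_\alpha f(\theta,\alpha)$ is always attained, and for some $0<\mu\le L_{22}$,
\[
\tfrac12\|\nabla_\alpha f(\theta,\alpha)\|^2\ge\mu\,(g(\theta)-f(\theta,\alpha)),\quad\forall\theta,\alpha .
\]
\end{definition}

An algorithm is given these constants, a starting point $(\theta_0,\alpha_0)$, and bounds $\Delta_g\ge g(\theta_0)-\inf g$ and $\Delta_0\ge g(\theta_0)-f(\theta_0,\alpha_0)$. Two ratios are unaffected by a change of units in $\theta$ or $\alpha$:
\[
\kappa\triangleq\frac{L_{22}}{\mu},\qquad B\triangleq\frac{L_{12}}{\sqrt{L_{11}L_{22}}}.
\]
The second measures how strongly the players are coupled. In this notation, the main theorem of \cite{SRL} gives an $\varepsilon$--stationary point after $\widetilde\bO((\kappa+\kappa^2B^2)L_{11}\Delta_g\varepsilon^{-2})$ gradient evaluations. We will show that the right factor in front of $L_{11}\Delta_g\varepsilon^{-2}$ is
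\begin{align}
\cC(\kappa,B)\triangleq\begin{cases}
1+\kappa^2B^2,& B\le\kappa^{-1/2},\\
\kappa,&\kappa^{-1/2}<B\le1,\\
\kappa\sqrt B,&1<B\le\kappa,\\
\sqrt\kappa\,B,&\kappa<B.
\end{cases}\label{eq:C}
\end{align}

\section{An Iteration Complexity Lower Bound}
A query at $(\theta,\alpha)$ returns the value of $f$ and both partial gradients. We consider deterministic algorithms that work in every dimension and start from the origin. Games that ignore $\alpha$ already require $\Omega(L_{11}\Delta_g\varepsilon^{-2})$ queries \cite{CDHS}, as noted in \cite{SRL}. When the three Lipschitz constants coincide, Pan and Li \cite{PanLi} gain a factor $\kappa$ for the task of making $\|\nabla g\|$ small. The next theorem covers all values of $B$, and it applies both to that task and to $\varepsilon$--stationarity.

\begin{theorem}\label{thm:lower}
There are universal constants $\kappa_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$ and $\varepsilon^2\le c\min(L_{11},L_{12}^2/\mu)\Delta_g$. For every deterministic algorithm that makes at most
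\[
c\,\cC(\kappa,B)\,\frac{L_{11}\Delta_g}{\varepsilon^2}
\]
queries, there is a PL-game with the given constants and with $\Delta_0=0$ on which the output $\hat\theta$ satisfies $\|\nabla_\theta f(\hat\theta,\alpha)\|>\varepsilon$ for every $\alpha$.
\end{theorem}

For $1\le B\le\kappa$, the hard game has about $L_{11}\Delta_g\varepsilon^{-2}$ stages with $\sqrt B$ links each. A link can be crossed in two ways. One is to follow a chain of about $\kappa$ coordinates of $\alpha$. The other is to open about $\kappa/B$ gates in turn, each of which sits behind a bilinear chain of length $B$. Both take about $\kappa$ queries. The proof is in Appendix~\ref{app:lower}.

\section{Finding Approximate Stationary Points at a Near-Optimal Rate}
In the variables $x=\sqrt{L_{11}}\,\theta$ and $y=\sqrt{L_{22}}\,\alpha$, the constants $(L_{11},L_{12},L_{22},\mu)$ become $(1,B,1,1/\kappa)$. We call such a game \emph{normalized} and keep the names $f$ and $g$. For $B>\kappa^{-1/2}$ we apply the proximal point method to $g$. Each of its steps minimizes
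\begin{align}
G(x)\triangleq\max_yF(x,y),\qquad F(x,y)\triangleq f(x,y)+\|x-\bar x\|^2,\label{eq:sub}
\end{align}
for some center $\bar x$. Here $F(\cdot,y)$ is $1$-strongly convex and $3$-smooth.

To see how \eqref{eq:sub} can be solved quickly, suppose that the players interact only through a term $\ip{y}{Ax}$. In the norm $(\|d\|^2+\|Ad\|^2)^{1/2}$ the coupling constant is at most $1$, and $G$ is still strongly convex. A descent step in this norm costs about $B$ gradients, so we can afford $K\approx\min(B,\kappa)$ ascent steps after each one. Taking $K$ ascent steps at a time is stable once a proximal term of weight about $K$ is added, and with acceleration this term costs only a factor $\sqrt K$. The total is about $\sqrt K\cdot(\kappa/K)\cdot(K+B)$, which agrees with \eqref{eq:C}.

A general game has no such matrix $A$. However, the bounds on the two diagonal blocks force the coupling to vary slowly, however large it is.

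\begin{lemma}\label{lem:bilinear}
Let $f$ be normalized, $R\ge2$, $\Lambda=23\log_2R$ and $\iota=2(1+B)/R$. Put $\mathcal A(0)=0$ and
\[
\mathcal A(d)=\frac{\|d\|}{R}\Big(\nabla_yf\big(Rd/\|d\|,0\big)-\nabla_yf(0,0)\Big),\qquad [d]\triangleq\|\mathcal A(d)\|+\Lambda\|d\|.
\]
If $x,x',y,y'$ have norm at most $R/2$, then
\begin{align}
\|\nabla_yf(x',y)-\nabla_yf(x,y)-\mathcal A(x'-x)\|&\le\Lambda\|x'-x\|+\iota,\label{eq:bil1}\\
|\ip{d}{\nabla_xf(x,y')-\nabla_xf(x,y)}|&\le(\|y'-y\|+\iota)\,[d],\quad\forall d.\label{eq:bil2}
\end{align}
The same inequalities hold with $F$ in place of $f$.
\end{lemma}

The map $\mathcal A$ need not be linear, and it is used only in the analysis. The algorithm uses a convex function that behaves like $[d]^2$, namely $\omega(d)\triangleq\max_e\mathcal L(d,e)$, where
\[
\mathcal L(d,e)\triangleq F(d,e)-F(0,0)-\ip{\nabla F(0,0)}{(d,e)}+\tfrac{\Lambda^2}{2}\|d\|^2-\|e\|^2 .
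\]
Let $\omega^*$ be its conjugate. Then $\nabla\omega^*(\pi)$ is the $d$-part of the saddle point of $\mathcal L(d,e)-\ip\pi d$. This function is strongly convex in $d$ and strongly concave in $e$, so the extragradient method finds its saddle point.

We take $Q=Q_0+\kappa+B$ and $R=Q^m$, where $m$ and $Q_0$ are large universal constants, and
\[
K=\min(\lceil B\rceil,\lfloor\kappa\rfloor),\qquad N=\lceil80\Lambda\sqrt K\rceil,\qquad J=1+\lceil8(\kappa/K)\log_2R\rceil .
\]

\begin{algorithm}
\caption{Preconditioned Multi-step Gradient Descent Ascent}\label{alg}
\begin{algorithmic}
\State INPUT: $F$, $K$, $N$, $J$ and $R$
\State Set $x_0=0$ and $\pi_0=0$
\For{$k=1,\dots,N$}
\State Set $a_k=\frac{k}{200K}$, $\tau_k=\frac2{k+1}$, $z=(1-\tau_k)x_{k-1}$, $v=0$ and $y=0$
\For{$j=1,\dots,J$}
\State Replace $v$ by a point within $\iota$ of $\nabla\omega^*\big(\pi_{k-1}-a_k\nabla_xF(z+\tau_kv,y)\big)$
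\State Repeat $K$ times: $y\leftarrow y+\nabla_yF(z+\tau_kv,y)$
\EndFor
\State Set $x_k=z+\tau_kv$, $y_k=y$ and $\pi_k=\pi_{k-1}-a_k\nabla_xF(x_k,y_k)$
\EndFor
\State Return $(x_N,y_N)$
\end{algorithmic}
\end{algorithm}

Call $(x,y)$ \emph{$\delta$-accurate} for \eqref{eq:sub} if $G(x)-\min G\le\delta$ and $G(x)-F(x,y)\le\delta$. One run of Algorithm~\ref{alg} halves this error.

\begin{lemma}\label{lem:halve}
If $(0,0)$ is $1$-accurate, then Algorithm~\ref{alg} returns a $\frac12$-accurate pair after $\bO((\kappa+\kappa\sqrt B+\sqrt\kappa B)\log^3Q)$ gradient evaluations.
\end{lemma}

Restarting the algorithm therefore solves \eqref{eq:sub} at a linear rate. When $B\le\kappa^{-1/2}$ no preconditioner is needed, and it is enough to take many descent steps between two maximizations. The two cases together give our main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon^2\le\min(L_{11},L_{12}^2/\mu)\Delta_g$ and $\Xi=2+\kappa+B+(L_{11}+L_{22})(\Delta_g+\Delta_0)/\varepsilon^2$. There is a deterministic algorithm that, on every PL-game, returns an $\varepsilon$--stationary pair $(\theta,\alpha)$ with $\|\nabla g(\theta)\|\le\varepsilon$ after
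\[
\bO\Big(\cC(\kappa,B)\,\frac{L_{11}\Delta_g}{\varepsilon^2}\,\log^4\Xi\Big)
\]
gradient evaluations. The hidden constant is universal.
\end{theorem}

The bound is independent of the dimensions. Unlike \cite{SRL}, it assumes a bound on the inner gap only at the starting point.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, the deterministic complexity of PL-games is $\widetilde\Theta(\cC(\kappa,B)L_{11}\Delta_g\varepsilon^{-2})$. If $L_{11}=L_{12}=\ell\ge L_{22}$, it equals
\[
\widetilde\Theta\bigg(\Big(\sqrt{\frac\ell\mu}+\frac{\ell^{1/4}L_{22}^{3/4}}{\mu}\Big)\frac{\ell\Delta_g}{\varepsilon^2}\bigg).
\]
In particular, the factor $\sqrt{\ell/\mu}$ known for strongly concave games \cite{LJJ,ZYGKH} is attained without concavity when $L_{22}^3\le\ell\mu^2$.
\end{corollary}

\begin{remark}
The best earlier bound we know of is $\bO(\ell^2\Delta_g/(\mu\varepsilon^2))$ with $\ell=\max(L_{11},L_{12},L_{22})$, due to Yang, Orvieto, Lucchi and He \cite{YOLH}. The table lists the factors in front of $L_{11}\Delta_g\varepsilon^{-2}$, without logarithms and after the most favorable rescaling of $\alpha$ in their bound.
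\begin{center}\upshape\small
\begin{tabular}{l|cccc}
&$B\le\kappa^{-1/2}$&$\kappa^{-1/2}<B\le1$&$1<B\le\kappa$&$\kappa<B$\\\hline
Multi-step \cite{SRL,NSHLR}&$\kappa$&$\kappa^2B^2$&$\kappa^2B^2$&$\kappa^2B^2$\\
Smoothed \cite{YOLH}&$\kappa$&$\kappa$&$\kappa B^2$&$\kappa B^2$\\
Theorems \ref{thm:lower}, \ref{thm:main}&$1+\kappa^2B^2$&$\kappa$&$\kappa\sqrt B$&$\sqrt\kappa B$
\end{tabular}
\end{center}
In the second column only the lower bound is new. The hard games of Theorem~\ref{thm:lower} have Lipschitz gradients but are not twice differentiable, and that theorem does not address randomized algorithms.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. A proximal outer loop is used in \cite{LJJ,YOLH}. The loop over $k$ in Algorithm~\ref{alg} is the contracting proximal method of Doikov and Nesterov \cite{DN}, and the potential for the loop over $j$ adapts that of \cite{YKH}. Grimmer et al.\ \cite{GLWM} observed that a strong coupling makes partial Moreau envelopes convex. Lemma~\ref{lem:bilinear} uses Zygmund's dyadic argument \cite{Zyg}. The lower bound uses the zero-chains and resisting oracle of \cite{CDHS}, the insertion of inner chains into an outer one \cite{LTZJ,ZYGKH}, and bilinear chains as in \cite{OX}. Hard PL chains appear in \cite{YFL}, and our chain $h$ is an unweighted form of the rescaled chain of \cite{PanLi}. The new ingredients are the preconditioning of a nonlinear coupling and the link with two routes.
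\end{remark}

\appendix
\section{Proofs}
We prove the upper bound first. The letter $C$ denotes a universal constant that may change from line to line, and ``$L$-smooth'' means that the gradient is $L$-Lipschitz. We begin with some standard facts; see \cite{KNS,NSHLR}.

\begin{lemma}\label{lem:basic}
In a normalized PL-game, the following hold at every $(x,y)$.
\begin{enumerate}
\item[(a)] An ascent step of size $1$ increases $f$ by at least $\frac12\|\nabla_yf\|^2$. Hence $\|\nabla_yf\|^2\le2(g-f)$, and the step multiplies $g-f$ by at most $1-1/\kappa$.
\item[(b)] Some maximizer $y^*$ of $f(x,\cdot)$ satisfies $\|y-y^*\|\le\kappa\|\nabla_yf(x,y)\|$.
\item[(c)] $\nabla g(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$. Moreover $\|\nabla g(x)-\nabla_xf(x,y)\|\le\kappa B\|\nabla_yf(x,y)\|$, and $g$ is $(1+\kappa B^2)$-smooth.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from smoothness and the PL inequality. Part (b) is the error bound implied by the PL condition \cite[Theorem 2]{KNS}. The PL inequality gives $0\le g(x')-f(x',y^*)\le\frac12\kappa B^2\|x'-x\|^2$, which proves the formula for $\nabla g$. The second claim of (c) follows from (b). The third follows by applying the second at $(x',y^*)$.
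\end{proof}

\subsection{Proof of Lemma \ref{lem:bilinear}}
Consider the mixed difference $f(x+a,y+b)-f(x+a,y)-f(x,y+b)+f(x,y)$. Taylor's formula in $x$ shows that it is within $\|a\|^2$ of $\ip{a}{\nabla_xf(x,y+b)-\nabla_xf(x,y)}$. Taylor's formula in $y$ shows that it is within $\|b\|^2$ of $\ip{b}{\nabla_yf(x+a,y)-\nabla_yf(x,y)}$. Fix a unit vector $u$ and let $I_t(x,y)=t^{-1}(\nabla_yf(x+tu,y)-\nabla_yf(x,y))$. Taking $a=tu$ gives
\begin{align}
|\ip{b}{I_t(x,y)}-\ip{u}{\nabla_xf(x,y+b)-\nabla_xf(x,y)}|\le t+\|b\|^2/t .\label{eq:adjoint}
\end{align}
The second inner product does not depend on $t$. Comparing \eqref{eq:adjoint} for $t$ and for $t'\in[t,2t]$, over all $b$ with $\|b\|=t$, we get $\|I_t(x,y)-I_{t'}(x,y)\|\le5$.

That inner product changes by at most $2\|x\|\le R$ when $x$ is replaced by $0$. So \eqref{eq:adjoint} with $t=\|b\|=R$ gives $\|I_R(x,y)-I_R(0,y)\|\le5$. Also $\|I_R(0,y)-I_R(0,0)\|\le2\|y\|/R\le1$, and $I_R(0,0)=\mathcal A(u)$. Any $t\in[1/R,R]$ reaches $R$ in at most $3\log_2R$ doublings. Therefore
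\begin{align}
\|I_t(x,y)-\mathcal A(u)\|\le15\log_2R+6\le\Lambda-2,\qquad1/R\le t\le R.\label{eq:dyadic}
\end{align}
For \eqref{eq:bil1}, write $x'-x=tu$. If $t\ge1/R$, use \eqref{eq:dyadic}. Otherwise the left side is at most $2Bt\le\iota$. For \eqref{eq:bil2}, we may take $d=u$ by homogeneity. Let $b=y'-y$. If $\|b\|\ge1/R$, use \eqref{eq:adjoint} and \eqref{eq:dyadic} with $t=\|b\|$. Otherwise the left side is at most $B/R\le\iota[u]$. Finally, $F-f$ depends only on $x$ and cancels from both inequalities. \qed

\subsection{Proof of Lemma \ref{lem:halve}}
Given $m$, take $Q_0\ge2$ so large that $\Lambda\le Q$. We write $\poly$ for a bound of the form $Q^C$ in which $C$ \emph{does not depend on $m$ or $Q_0$}. For example, $K,N,J\le\poly$. Only finitely many such exponents occur below. Since $R=Q^m$ and $\iota\le2Q^{1-m}$, we can fix $m$ so that each of these bounds satisfies $\poly\le R/2$ and $\poly\cdot\iota^2\le1/2$.

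Let $x^*$ minimize $G$, and let $D(d',d)=\omega(d')-\omega(d)-\ip{\nabla\omega(d)}{d'-d}$. The first lemma collects the properties of the preconditioner.

\begin{lemma}\label{lem:omega}
The function $\omega$ is $\Lambda^2$-strongly convex and $L_\omega$-smooth with $L_\omega=\Lambda^2+3+B^2$, and $\min\omega=\omega(0)=0$. Moreover:
\begin{enumerate}
\item[(a)] If $(1+B)\|d\|\le R/2$ and $\|d'\|\le R/2$, then $D(d',d)\ge\frac1{16}[d'-d]^2-\iota^2$.
\item[(b)] If $(0,0)$ is $1$-accurate, then $\|x^*\|\le\sqrt2$, $\|\nabla F(0,0)\|\le\poly$ and $\omega(x^*)\le6\Lambda^2$.
\item[(c)] If $\|\pi\|\le R$, a point within $\iota$ of $\nabla\omega^*(\pi)$ can be found with $\bO(B+\log Q)$ gradients.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\mathcal L$ is $\Lambda^2$-strongly convex and $(\Lambda^2+3)$-smooth in $d$. It is $1$-strongly concave and $3$-smooth in $e$, and $\nabla\mathcal L(0,0)=0$. So its maximizer $e(d)$ is $B$-Lipschitz with $e(0)=0$, and $\nabla\omega(d)=\nabla_d\mathcal L(d,e(d))$. This proves the first sentence.

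(a) Let $e=e(d)$, $X=\Lambda\|d'-d\|$ and $Y=\|\nabla_yF(d',e)-\nabla_yF(d,e)\|=\|\nabla_e\mathcal L(d',e)\|$. Smoothness in $e$ gives $\omega(d')\ge\mathcal L(d',e)+Y^2/6$. Hence $D(d',d)\ge X^2/2+Y^2/6$. By \eqref{eq:bil1}, $[d'-d]\le2X+Y+\iota$. The Cauchy--Schwarz inequality gives $[d'-d]^2\le15(D(d',d)+\iota^2)$.

(b) Strong convexity of $G$ gives $\|x^*\|\le\sqrt2$. By Lemma~\ref{lem:basic}, $\|\nabla_yF(0,0)\|\le\sqrt2$, and $F(x^*,\cdot)$ has a maximizer $y^*$ with $\|y^*\|\le\sqrt2\kappa(1+B)$ and $\nabla F(x^*,y^*)=0$. Thus $\|\nabla F(0,0)\|\le\poly$. Convexity in $x$ gives $F(0,y^*)\ge\min G\ge G(0)-1$, so $\|\nabla_yF(0,y^*)\|\le\sqrt2$. Applying \eqref{eq:bil1} with $y=y^*$ and with $y=0$,
\[
\|\nabla_e\mathcal L(x^*,0)\|=\|\nabla_yF(x^*,0)-\nabla_yF(0,0)\|\le\sqrt2+2(\sqrt2\Lambda+\iota)\le3\Lambda .
\]
Strong concavity in $e$ gives $\omega(x^*)\le\mathcal L(x^*,0)+\frac92\Lambda^2\le\Lambda^2+3+\frac92\Lambda^2\le6\Lambda^2$.

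(c) In the variables $(\Lambda d,e)$, the saddle operator of $\mathcal L(d,e)-\ip\pi d$ is $1$-strongly monotone and $L$-Lipschitz with $L=3+B/\Lambda$. Its zero lies within $\|\pi\|$ of the origin. For such an operator, the extragradient method with step $1/(4L)$ halves the distance to the zero in $\bO(L)$ iterations \cite{Tseng,MOP}. So $\bO(L\log R)=\bO(B+\log Q)$ iterations suffice.
\end{proof}

Put $A_k=a_1+\dots+a_k=k(k+1)/(400K)$. Then $\tau_k=a_k/A_k$ and $a_k\tau_k\le1/(100K)$. The next lemma analyzes the loop over $j$.

\begin{lemma}\label{lem:inner}
Suppose that $\|x_{k-1}\|,\|\pi_{k-1}\|\le\poly$, and let $v_k$ be the last value of $v$ in iteration $k$. Then
\[
G(x_k)-F(x_k,y_k)\le\poly\cdot\iota^2,\qquad\omega(v_k)+\omega^*(\pi_k)-\ip{\pi_k}{v_k}\le\poly\cdot\iota^2 .
\]
\end{lemma}
\begin{proof}
Write $a,\tau,A,\pi$ for $a_k,\tau_k,A_k,\pi_{k-1}$. To a pair $(v,y)$ we attach $x=z+\tau v$, $\gamma=\nabla_xF(x,y)$, $\hat v=\nabla\omega^*(\pi-a\gamma)$ and
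\begin{align*}
\Phi(v,y)&=F(x,y)+A^{-1}(\omega(v)-\ip\pi v),\\
r&=A^{-1}\big(\omega(v)+\omega^*(\pi-a\gamma)-\ip{\pi-a\gamma}{v}\big)=A^{-1}D(v,\hat v),\\
W&=\Phi^*-\Phi(v,y)+2r,\qquad\text{where }\Phi^*=\min_v\max_y\Phi(v,y).
\end{align*}
Linearizing the convex function $F(\cdot,y)$ at $x$ and minimizing over $v'$ gives
\begin{align}
\Phi(v',y)\ge\Phi(v,y)-r,\quad\forall v'.\label{eq:lin}
\end{align}
Hence $W\ge r\ge0$. At $(v,y)=(0,0)$ we have $W\le G(z)-F(z,0)+2r\le\poly$.

Consider a round from $(v,y)$ to $(v^+,y^+)$. Let $\Sigma$ be the sum of the squared norms of its $K$ ascent gradients. Then
\begin{align}
\|y^+-y\|\le\sqrt{K\Sigma},\qquad\|v^+-v\|\le\tfrac13\sqrt{Ar}+\iota,\label{eq:move}
\end{align}
where the second bound uses the strong convexity of $\omega$. Assume for now that
\begin{align}
\pi-a\gamma,\ x^+,\ y,\ y^+,\ (1+B)v^+\text{ and }\hat v^+\text{ have norm at most }R/2.\label{eq:region}
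\end{align}
With $d=\hat v^+-v^+$ we have
\begin{align*}
Ar^+&=\ip{\nabla\omega(\hat v^+)-\nabla\omega(v^+)}{d}-D(\hat v^+,v^+)\\
&\le a|\ip{\gamma^+-\gamma}{d}|+L_\omega\iota\|d\|-\tfrac1{16}[d]^2+\iota^2 .
\end{align*}
Split $\gamma^+-\gamma$ at the point $(x^+,y)$. By \eqref{eq:bil2} and $\|d\|\le[d]$,
\[
|\ip{\gamma^+-\gamma}{d}|\le\big(\|y^+-y\|+\iota+3\tau\|v^+-v\|\big)[d].
\]
Together with \eqref{eq:move}, this gives $Ar^+\le Z[d]-\frac1{16}[d]^2+\iota^2\le4Z^2+\iota^2$, where
\[
Z=a\sqrt{K\Sigma}+a\tau\sqrt{Ar}+(4a+L_\omega)\iota .
\]
Let $\eta=(12(4a+L_\omega)^2+1)\iota^2/A\le\poly\cdot\iota^2$. Since $a^2/A=a\tau\le1/(100K)$,
\begin{align}
r^+\le12a\tau K\Sigma+12(a\tau)^2r+\eta\le\tfrac18(\Sigma+r)+\eta.\label{eq:r}
\end{align}
By \eqref{eq:lin} and Lemma~\ref{lem:basic}(a), $\Phi(v^+,y^+)\ge\Phi(v,y)-r+\Sigma/2$. Combining this with \eqref{eq:r},
\begin{align}
\Sigma+r\le4(W-W^+)+8\eta.\label{eq:W}
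\end{align}
The PL inequality applies to each of the $K$ gradients, and $F$ does not decrease along the ascent. Hence
\begin{align}
\Phi^*-\Phi(v^+,y^+)\le G(x^+)-F(x^+,y^+)\le\frac{\kappa}{2K}\Sigma.\label{eq:gap}
\end{align}
From \eqref{eq:r} and \eqref{eq:gap} we get $W^+\le\frac\kappa K(\Sigma+r)+2\eta$. Then \eqref{eq:W} gives $(1+\frac K{4\kappa})W^+\le W+\frac52\eta$. Since $(1+\frac K{4\kappa})^{J-1}\ge R^2$, we have $W\le\poly\cdot\iota^2$ before the last round. Applying \eqref{eq:W}, \eqref{eq:r} and \eqref{eq:gap} to that round proves both claims.

It remains to verify \eqref{eq:region}, which we do by induction on the rounds. Summing \eqref{eq:W} over the earlier rounds bounds the sum of their values $\Sigma+r$ by $\poly$. By \eqref{eq:move} and $J\le\poly$, the current $v$ and $y$ have norm at most $\poly$, with an exponent that does not depend on the round. Lipschitz continuity of $\nabla F$ and $\nabla\omega^*$ then bounds $\gamma$, $v^+$ and $x^+$ by $\poly$. Next,
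\[
\Sigma\le2(G(x^+)-F(x^+,y))\le\kappa\|\nabla_yF(x^+,y)\|^2\le\poly,
\]
which bounds $y^+$, $\gamma^+$ and $\hat v^+$ in turn. The choice of $m$ gives \eqref{eq:region}.
\end{proof}

We can now finish the proof of Lemma~\ref{lem:halve}. Define
\[
E_k=A_k\big(G(x_k)-G(x^*)\big)+\big(\omega(x^*)+\omega^*(\pi_k)-\ip{\pi_k}{x^*}\big).
\]
Then $E_0=\omega(x^*)\le6\Lambda^2$ and
\[
E_k\ge\tfrac12A_k\|x_k-x^*\|^2+\|\pi_k-\nabla\omega(x^*)\|^2/(2L_\omega).
\]
So Lemma~\ref{lem:inner} applies, with an exponent independent of $k$, whenever $E_{k-1}\le8\Lambda^2$. Let $\delta'=\poly\cdot\iota^2$ be the error it gives, and let $\gamma_k=\nabla_xF(x_k,y_k)$. For every $u$,
\[
G(u)\ge F(u,y_k)\ge G(x_k)-\delta'+\ip{\gamma_k}{u-x_k}.
\]
Use this at $u=x_{k-1}$ and $u=x^*$ with weights $A_{k-1}$ and $a_k$. Since $A_kx_k=A_{k-1}x_{k-1}+a_kv_k$,
\[
A_kG(x_k)-A_{k-1}G(x_{k-1})-a_kG(x^*)\le A_k\delta'+\ip{\pi_{k-1}-\pi_k}{v_k-x^*}.
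\]
Fenchel's inequality and Lemma~\ref{lem:inner} give $\ip{\pi_{k-1}-\pi_k}{v_k}\le\omega^*(\pi_{k-1})-\omega^*(\pi_k)+\delta'$. Thus $E_k\le E_{k-1}+(A_k+1)\delta'$. By induction and the choice of $m$, $E_k\le8\Lambda^2$ for all $k\le N$. As $A_N\ge16\Lambda^2$ and $\delta'\le1/2$, the output is $\frac12$-accurate.

By Lemma~\ref{lem:omega}(c), the number of gradients is
\[
\bO\big(NJ(K+B+\log Q)\big)=\bO\big((\kappa\sqrt K+\kappa B/\sqrt K)\log^3Q\big).
\]
Substituting the value of $K$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
After normalization, the tolerances are $\varepsilon_1=\varepsilon/\sqrt{L_{11}}$ for $\nabla_xf$ and $\nabla g$, and $\varepsilon_2=\varepsilon/\sqrt{L_{22}}$ for $\nabla_yf$. Put $\delta=10^{-4}Q^{-4}\min(\varepsilon_1^2,\varepsilon_2^2)$, so that $\kappa B\sqrt{2\delta}\le\varepsilon_1/50$. By Lemma~\ref{lem:basic}, it suffices to find $(x,y)$ with
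\begin{align}
\|\nabla g(x)\|\le\tfrac34\varepsilon_1,\qquad g(x)-f(x,y)\le\delta.\label{eq:goal}
\end{align}
In both cases below, the center $\bar x$ is initially the starting point.

\emph{Case $B>\kappa^{-1/2}$.} Suppose that $(x^0,y^0)$ is $s^2$-accurate for \eqref{eq:sub}. The function $s^{-2}F(x^0+sx,y^0+sy)$ again has the form \eqref{eq:sub} for a normalized PL-game, and the origin is $1$-accurate for it. So Lemma~\ref{lem:halve} halves any known error bound.

Start from $\bar x$ and the latest $y$. This pair is $(\Delta_g+\Delta_0)$-accurate, because $g$ decreases along the centers, as shown below. After $\bO(\log\Xi)$ runs of Algorithm~\ref{alg} we obtain a $\delta$-accurate pair $(x,y)$. Since $G$ is $Q^4$-smooth,
\[
\|\nabla g(x)+2(x-\bar x)\|=\|\nabla G(x)\|\le\sqrt{2Q^4\delta}\le\varepsilon_1/50 .
\]
If $\|x-\bar x\|\le\varepsilon_1/4$, then \eqref{eq:goal} holds and we stop. Otherwise $g(x)\le g(\bar x)+\delta-\varepsilon_1^2/16\le g(\bar x)-\varepsilon_1^2/17$, and we repeat with $x$ as the center. There are at most $1+17\Delta_g/\varepsilon_1^2$ centers, which gives the stated bound.

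\emph{Case $B\le\kappa^{-1/2}$.} Let $\chi=\kappa B^2\le1$. A pass begins with gradient ascent, run long enough that $g(\bar x)-f(\bar x,y)\le\delta$. Then $\|\nabla_yf(x,y)\|\le\sqrt{2\delta}+B\|x-\bar x\|$ for every $x$, and the PL inequality gives
\begin{align}
g(x)-f(x,y)\le\chi\|x-\bar x\|^2+2\kappa\delta.\label{eq:weak1}
\end{align}
Next we run gradient descent from $\bar x$, with step $1/5$, on the $5$-smooth function $f(\cdot,y)+2\chi\|\cdot-\bar x\|^2$, until its gradient has norm at most $\varepsilon_1/4$. After $j$ steps,
\begin{align}
g(x)\le g(\bar x)-j\varepsilon_1^2/160-\chi\|x-\bar x\|^2+2\kappa\delta.\label{eq:weak2}
\end{align}
At the final point, Lemma~\ref{lem:basic}(c) gives $\|\nabla g(x)\|\le\varepsilon_1/4+5\chi\|x-\bar x\|+\varepsilon_1/50$. If $\chi\|x-\bar x\|\le\varepsilon_1/20$, one more run of gradient ascent at $x$ achieves \eqref{eq:goal}. Otherwise $g$ has dropped by at least $j\varepsilon_1^2/160+\varepsilon_1^2/(800\chi)$, and we start a new pass with center $x$.

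Altogether there are $\bO(\Delta_g/\varepsilon_1^2)$ descent steps and $\bO(\chi\Delta_g/\varepsilon_1^2)$ passes, where we use the hypothesis $\chi\Delta_g\ge\varepsilon_1^2$. By \eqref{eq:weak1} and \eqref{eq:weak2}, every run of gradient ascent starts with gap at most $\Delta_0+2\Delta_g$, so it takes $\bO(\kappa\log\Xi)$ steps. The total is $\bO((1+\kappa\chi)\Delta_g\varepsilon_1^{-2}\log\Xi)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The notation of this subsection is independent of the previous ones. Fix a nondecreasing function $\Psi$ with Lipschitz derivative, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Put
\[
\Theta(t)=1-\Psi(|t|),\qquad\beta(t)=(1+t)\Theta(t),\qquad q(t)=\int_t^\infty(1-|s|)_+\,ds .
\]
Then $\Psi'(0)=\Theta'(0)=0$, $\beta\ge0$, $\beta'(0)=1$ and $0\le q\le1$. Also $q'\le-\frac12$ on $[-\frac12,\frac12]$, and $q=\frac12(q')^2$ on $[0,\infty)$.

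\begin{lemma}\label{lem:cone}
Let $\varphi(t)=\prod_i\varphi_i(t_i)$, where each $\varphi_i'$ is Lipschitz with compact support. Define $\hat\varphi(a,z)=a^2\varphi(z/a)$ for $a>0$ and $\hat\varphi=0$ for $a\le0$. Then $\hat\varphi$ is $C_\varphi$-smooth, $|\hat\varphi|\le C_\varphi a^2$ and $\|\nabla\hat\varphi\|\le C_\varphi|a|$.
\end{lemma}
\begin{proof}
The functions $\varphi$, $\partial_i\varphi$, $t_i\partial_i\varphi$, $\partial_{ij}\varphi$, $t_i\partial_{ij}\varphi$ and $t_it_j\partial_{ij}\varphi$ are essentially bounded. So on $\{a>0\}$ the two size bounds hold and the second derivatives of $\hat\varphi$ are essentially bounded. The size bounds show that $\hat\varphi$ and its gradient extend continuously by zero.
\end{proof}
Expressions of this form are set to zero at $a=0$. If $a$ takes both signs, we apply the lemma to $a$ and to $-a$.

\paragraph{The link.} Fix integers $1\le M\le K$. A link has parameters $a\in\mathbb R$, $\xi,\xi'\in\mathbb R^M$ and a vector $\rho$, which will be linear functions of $x$. Its maximizing variables are $y=(u,\lambda,v)$, with $u\in\mathbb R^M$, $v\in\mathbb R^{2K}$ and $\lambda$ of the same length as $\rho$. Write $e=a\mathbf1-\xi$ and $v_-=\max(-v,0)$, and define
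\begin{align*}
N(u,\lambda)&=\min_{u'}\Big\{\frac{\|u'\|_1^2}{2K}+\frac{\|u-u'\|^2}2\Big\}+\frac{\|u\|^2+\|\lambda\|^2}{2K},\qquad\nu=\sqrt{2N/K},\\
h&=\|v_-\|^2+\sum_{k=1}^{2K}\nu^2\Big(1-\Psi\big(\tfrac{v_{k-1}}\nu\big)\big(1-q(\tfrac{v_k}\nu)\big)\Big),\qquad v_0\triangleq\nu,\\
P&=\sum_{j=2}^Ma^2\,\Theta\big(\tfrac{\xi'_{j-1}}a\big)\,\beta\big(\tfrac{u_j}a\big)\Big(1-\Psi\big(\tfrac{C_0v_{K+j}}{|a|}\big)\Big),\qquad S=Ka^2\beta\big(\tfrac{u_1}{Ka}\big),\\
\Gamma_0&=\ip eu+\ip\rho\lambda-N+\sigma S,\qquad\Gamma=\Gamma_0-h-P .
\end{align*}
The $j$th term of $P$ is a gate. It hides $u_j$ until either $\xi'_{j-1}$ or $v_{K+j}$ moves. We use links of two types:
\[
\text{I: }\ \sigma=0\text{ and }\|\rho\|\ge\|\xi-\xi'\|_\infty;\qquad\quad\text{II: }\ \sigma=\sigma_0\text{ and }\xi_1=a .
\]
Here $\sigma_0>0$ depends only on $\beta$. It is chosen so that $\sigma_0\beta'$ is $\frac12$-Lipschitz and $\sigma_0|\partial_aS|\le K|a|/100$. For both types, $\Gamma_0$ is $\frac1{2K}$-strongly concave in $(u,\lambda)$.

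\begin{lemma}\label{lem:link}
For a suitable universal constant $C_0$, links of both types satisfy:
\begin{enumerate}
\item[(a)] $\Gamma-\sigma S-\ip\rho\lambda$ is $C$-smooth in $(\sqrt Ma,\xi,\xi',y)$;
\item[(b)] $\max_y\Gamma=\max\Gamma_0\ge\frac K4\max(|e_M|,\|\rho\|)^2$;
\item[(c)] $\max_y\Gamma-\Gamma\le CK\|\nabla_y\Gamma\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $N$ is convex, $2$-smooth, homogeneous of degree two and even in each coordinate. Let $u'$ be the minimizer in its definition. Then $\nabla_uN=u-u'+u/K$, and optimality gives $\|u-u'\|_\infty\le\|u'\|_1/K$. Each of $\|u'\|_1$, $\sqrt K\|u-u'\|$, $\|u\|$ and $\|\lambda\|$ is at most $K\nu$. Since $M\le K$,
\begin{align}
\|u\|_1\le2K\nu,\quad\|\lambda\|\le K\nu,\quad\|\nabla_uN\|_\infty\le2\nu,\quad\|\nabla_\lambda N\|\le\nu.\label{eq:N}
\end{align}

(a) Let $s=\sqrt K\nu=\sqrt{2N}$. This is a norm in $(u,\lambda)$, it is $\sqrt2$-Lipschitz, and $s\nabla s=\nabla N$ away from the origin. By Lemma~\ref{lem:cone}, $h$ is $C$-smooth in $(s,v)$ and $|\partial_sh|\le Cs$. At two nonzero points, with values $s$ and $\tilde s$,
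\[
s\|\nabla s-\nabla\tilde s\|\le\|\nabla N-\nabla\tilde N\|+\sqrt2\,|s-\tilde s|.
\]
So $\partial_sh\,\nabla s$ is $C$-Lipschitz, and it extends continuously by zero at $s=0$. Hence $h$ is $C$-smooth in $y$, and
\begin{align}
\nabla_{(u,\lambda)}h=\eta\nabla N\quad\text{for a scalar }\eta\text{ with }|\eta|\le C.\label{eq:eta}
\end{align}
Each term of $P$ is $C$-smooth by Lemma~\ref{lem:cone}, and different terms share only the variable $a$. The same is true of the terms of $\ip eu$. This proves (a).

(b) Both $h$ and $P$ are nonnegative, and they vanish when all $v_k$ are large. So the two maxima agree. For the inequality, use $S\ge0$. First take $u_M=Ke_M/2$ and the rest of $(u,\lambda)$ zero, for which $N\le u_M^2/K$. Then take $u=0$ and $\lambda=K\rho$.

(c) Write $\mathcal G=\|\nabla_y\Gamma\|$. We have
\[
\partial_{v_k}h=-2(v_k)_-+\nu\Psi\big(\tfrac{v_{k-1}}\nu\big)q'\big(\tfrac{v_k}\nu\big)-\nu\Psi'\big(\tfrac{v_k}\nu\big)\big(1-q(\tfrac{v_{k+1}}\nu)\big),
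\]
where the last term is absent for $k=2K$. All three terms are nonpositive, and so is $\partial_{v_k}P$. Thus $\mathcal G\ge\|\nabla_vh\|$ and $h\le\mathcal G^2/4+2K\nu^2$.

Call the chain \emph{finished} if $v_k\ge\nu/2$ for all $k$. In that case $h=\frac12\|\nabla_vh\|^2$. If it is not finished, the first $k$ with $v_k<\nu/2$ has $|\partial_{v_k}h|\ge\nu/2$, so $\nu\le2\mathcal G$.

By \eqref{eq:N} and \eqref{eq:eta}, there is a constant $C_1$, independent of $C_0$, such that
\begin{align}
\|\rho\|\le\mathcal G+C_1\nu,\qquad|e_j+\sigma\partial_{u_j}S-\partial_{u_j}P|\le\mathcal G+C_1\nu,\quad\forall j.\label{eq:e}
\end{align}
Put $\bar a=|a|$ if $P>0$ or the link has type II, and $\bar a=0$ otherwise. We claim that
\begin{align}
\bar a\le C_2(\mathcal G+\nu),\quad\text{with $C_2$ independent of $C_0$.}\label{eq:a}
\end{align}
For type II, use \eqref{eq:e} with $j=1$. There $e_1=\partial_{u_1}P=0$ and $|\partial_{u_1}S-a|\le C|u_1|/K\le C\nu$. For type I with $P>0$, some $j$ has $|\xi'_j|<|a|/2$; take the first. Then $j=1$ or $\Theta(\xi'_{j-1}/a)=0$, so $\partial_{u_j}P=0$. Hence
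\[
|a|/2\le|a-\xi_j'|\le|e_j|+\|\rho\|\le2(\mathcal G+C_1\nu).
\]
This proves \eqref{eq:a}, and we set $C_0=2C_2$. Note that $\nabla P=0$ wherever $P=0$, because $P\ge0$.

Suppose first that the chain is finished and $P=0$. Since $h$ is nonnegative and $C$-smooth, $\|\nabla h\|^2\le Ch\le C\mathcal G^2$. So $\|\nabla_{(u,\lambda)}\Gamma_0\|\le C\mathcal G$, and strong concavity gives $\max\Gamma_0-\Gamma_0+h\le CK\mathcal G^2$.

In all other cases $\nu\le2\mathcal G$. Indeed, if the chain is finished and $P>0$, then some $v_{K+j}<|a|/(2C_0)$, so $\nu<|a|/C_0\le(\mathcal G+\nu)/2$. Now \eqref{eq:a}, \eqref{eq:e} and the bound $|\sigma\partial_{u_j}S|+|\partial_{u_j}P|\le C\bar a$ show that $\bar a$, $\|\rho\|$ and $\|e\|_\infty$ are at most $C\mathcal G$. By \eqref{eq:N}, any $(\tilde u,\tilde\lambda)$, with its own value $\tilde\nu$, satisfies $|\ip e{\tilde u}+\ip\rho{\tilde\lambda}|\le CK\mathcal G\tilde\nu$. Therefore
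\[
\max\Gamma_0\le\max_{\tilde\nu}\big(CK\mathcal G\tilde\nu-\tfrac12K\tilde\nu^2\big)+CK\bar a^2\le CK\mathcal G^2 .
\]
At the current point, $-\Gamma\le CK\mathcal G\nu+\frac12K\nu^2+h+CM\bar a^2\le CK\mathcal G^2$. Adding the two bounds proves (c).
\end{proof}

\paragraph{The game.} Take $T$ stages with $n$ links each, where $Mn^2\le c_0K$ for a small universal constant $c_0\le1/4$. Stage $t$ has scalar \emph{levels} $s_{t,0},\dots,s_{t,n}$. Link $(t,i)$ has its own variables $y$, input $s_{t,i-1}$, output $s_{t,i}$, and $a=\sqrt{n/K}\,s_{t,i-1}$. All links have the same type.

For type I, fix an integer $w\ge1$ with $(M-1)w\le K$. Each link has levels $\zeta_{j,l}$ for $1\le j\le M$ and $0\le l\le w$, where $\zeta_{M,w}$ is its output. Set
\[
\xi_j=\sqrt{\tfrac nK}\,\zeta_{j,0},\qquad\xi'_j=\sqrt{\tfrac nK}\,\zeta_{j,w},\qquad\rho_{j,l}=\sqrt{\tfrac{nw}K}\,(\zeta_{j,l-1}-\zeta_{j,l})\quad(1\le l\le w).
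\]
The Cauchy--Schwarz inequality gives $\|\rho\|\ge\|\xi-\xi'\|_\infty$. For type II, take $n=1$, $M=2$, $\xi=K^{-1/2}(s_{t,0},s_{t,1})$ and $\xi'=0$, with no $\rho$ or $\lambda$.

Give weight $1$ to $s_{t,0}$ and $s_{t,n}$, and weight $1/n$ to the other $s_{t,i}$. Among the remaining levels, give weight $1/(nM)$ to $\zeta_{j,0}$ and $\zeta_{j,w}$, and weight $1/(nMw)$ to the rest. The weights in one stage sum to at most $6$. The coordinates of $x$ are the levels multiplied by the square roots of their weights. With $s_{0,n}\triangleq1$, define $\bar f(x,y)=\sum_{t,i}\Gamma_{t,i}+\sum_tV_t$, where
\begin{align*}
V_t={}&-\frac1{100}\Big(s_{t,0}|s_{t,0}|+\frac1n\sum_{i=0}^{n-1}s_{t,i}|s_{t,i}|\Big)\\
&+(s_{t,n}-1)_+^2-\Psi(s_{t-1,n})\big(1-q(s_{t,0})\big).
\end{align*}
Put $(b,H)=(w,Mw)$ for type I and $(b,H)=(K^{-1/2},K)$ for type II.

\begin{lemma}\label{lem:game}
There is a universal constant $\ell_0$ such that:
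\begin{enumerate}
\item[(a)] $\bar f$ is a PL-game with $L_{11}=L_{22}=\ell_0$, $L_{12}=\ell_0b$ and $\mu=1/(\ell_0K)$.
\item[(b)] At the origin one can take $\Delta_g=2T$ and $\Delta_0=0$.
\item[(c)] If $s_{T,n}=0$, then $\|\nabla_x\bar f(x,y)\|\ge1/300$ for every $y$.
\item[(d)] The coordinates of $(x,y)$ can be labelled by positive integers so that $s_{T,n}$ has label greater than $TnH$ and the following holds for each $k\ge1$. If all coordinates with label at least $k$ vanish, then so do all partial derivatives with label at least $k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The links have disjoint variables $y$, so Lemma~\ref{lem:link}(c) gives the PL inequality. By the choice of weights, $\sum_tV_t$ is $C$-smooth in $x$.

For type I, the linear map from $x$ to the list of all $(\sqrt Ma,\xi,\xi')$ has squared norm at most $2Mn^2/K\le1$. The map from $x$ to the list of all $\rho$ has squared norm at most $4w^2Mn^2/K\le w^2$. The terms $\ip\rho\lambda$ are bilinear, so they affect only $L_{12}$.

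For type II, the first map has squared norm at most $3/K$. Also $S=s_{t,0}^2\,\beta(K^{-1/2}u_1/s_{t,0})$ is $C$-smooth in $(s_{t,0},K^{-1/2}u_1)$ by Lemma~\ref{lem:cone}. For both types, Lemma~\ref{lem:link}(a) now gives the stated constants.

(b) At $x=0$ every link equals $-N-h\le0$. So $y=0$ is a maximizer there, and $\bar f(0,0)\le0$. For general $x$, let $Y_t=n\sum_i(s_{t,i-1}-s_{t,i})^2$. In each link, $\sqrt{n/K}\,|s_{t,i-1}-s_{t,i}|\le|e_M|+\|\rho\|$. Hence Lemma~\ref{lem:link}(b) gives $\sum_i\max_y\Gamma_{t,i}\ge Y_t/16$. Since $(s_{t,i})_+\le1+(s_{t,n}-1)_++\sqrt{Y_t}$,
\[
V_t\ge-\tfrac6{100}\big(1+(s_{t,n}-1)_+^2+Y_t\big)+(s_{t,n}-1)_+^2-1 .
\]
Each stage therefore contributes at least $-2$ to $\max_y\bar f$.

(c) Let $t$ be the first stage with $s_{t,n}<1$, so that $\Psi(s_{t-1,n})=1$. Raise all levels of stage $t$ at unit speed. This direction has norm at most $\sqrt6<3$ in $x$, and it leaves every $e$ and $\rho$ unchanged. So $\Gamma_{t,i}$ changes only through $P$ and $\sigma S$. By Lemma~\ref{lem:cone}, the rate of change of $P$ is at most $C(Mn/K)|s_{t,i-1}|$ in absolute value, which is at most $|s_{t,i-1}|/(100n)$ for small $c_0$. The same bound holds for $\sigma S$ by the choice of $\sigma_0$. The term $V_{t+1}$, if present, does not increase, and $V_t$ changes at the rate
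\[
-\frac1{50}\Big(|s_{t,0}|+\frac1n\sum_{i=0}^{n-1}|s_{t,i}|\Big)+q'(s_{t,0}).
\]
The directional derivative of $\bar f$ is thus at most $-|s_{t,0}|/50+q'(s_{t,0})\le-1/100$.

(d) Give $s_{1,0}$ the label $1$, and give $s_{t+1,0}$ the label of $s_{t,n}$ plus one. In a link whose input has label $p$, give $v_k$ the label $p+k$. For type I, give $u_j$ the label $p+1+(j-1)w$, and give $\zeta_{j,l}$ and $\lambda_{j,l}$ the label $p+1+(j-1)w+l$. For type II, give $u_1$ the label $p+1$, and give $u_2$ and the output the label $p+1+K$. For both types the output has label $p+1+H$.

Fix a coordinate with label $k'\ge2$, and suppose that all coordinates with label at least $k'-1$ vanish. We check that its partial derivative is zero. If $k'=p+1$, then the whole link vanishes, including its input, and $\nabla\Gamma=0$ there by homogeneity. The other cases are as follows.
\begin{itemize}
\item For $v_k$ with $k\ge2$, we have $v_{k-1}=v_k=0$, and we use $\Psi(0)=\Psi'(0)=0$.
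\item For $u_j$ with $j\ge2$, we have $u_j=\xi_j=\xi'_{j-1}=v_{K+j}=0$; for type I the last equality uses $(M-1)w\le K$. Evenness of $N$ and \eqref{eq:eta} give $\partial_{u_j}(N+h)=0$. So $\partial_{u_j}\Gamma=a-a\beta'(0)=0$.
\item For $\lambda_{j,l}$, we have $\lambda_{j,l}=\rho_{j,l}=0$, and we use \eqref{eq:eta} again.
\item For a level, the level itself and all entries of $u$ and $\lambda$ that multiply it are zero. If it is the input of a link, that whole link vanishes. If it enters a gate, we use $\Theta'(0)=0$. Finally, the derivative of $\sum_tV_t$ is zero because $\Psi'(0)=0$ and, for the level $s_{t,0}$, because $\Psi(s_{t-1,n})=0$.\qedhere
\end{itemize}
\end{proof}

\paragraph{Choice of parameters.} Let $K=\lfloor\kappa/\ell_0^2\rfloor$, and take $\kappa_0$ so large that $c_0K\ge2$.

If $B\ge1$, use type I with $L=L_{11}$ and
\[
w=\lfloor B\rfloor,\qquad M=\lceil c_0K/(2w)\rceil,\qquad n=\lfloor\sqrt{c_0K/M}\rfloor .
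\]
Then $M\le c_0K$, $n\ge1$ and $(M-1)w\le K$. Moreover,
\[
nH\ge\tfrac12w\sqrt{c_0KM}=\Omega(\sqrt\kappa B+\kappa\sqrt B).
\]
If $B<1$, use type II with $L=\min(L_{11},KL_{12}^2/L_{22})$. Then $nHL=\Omega(\min(\kappa,\kappa^2B^2)L_{11})$. In both cases $b\sqrt{LL_{22}}\le L_{12}$.

Put $\varsigma=600\varepsilon\sqrt{\ell_0/L}$ and $T=\lfloor\Delta_g/(2\varsigma^2)\rfloor$. For small $c$ we have $T\ge1$, so $T=\Omega(L\Delta_g/\varepsilon^2)$. For matrices $U_1,U_2$ with orthonormal columns, let
\[
f(\theta,\alpha)=\varsigma^2\,\bar f\Big(\varsigma^{-1}\sqrt{L/\ell_0}\;U_1^\top\theta,\ \varsigma^{-1}\sqrt{L_{22}/\ell_0}\;U_2^\top\alpha\Big).
\]
By Lemma~\ref{lem:game}(a)--(c), this is a PL-game with the prescribed constants and gaps, and $\|\nabla_\theta f\|\ge2\varepsilon$ wherever $s_{T,n}=0$.

\paragraph{The resisting oracle.} Consider an algorithm that makes at most $TnH$ queries, and treat its output as one more query. Take $d_1,d_2$ large enough for the following choices. After the $k$th query is made, choose the columns of $U_1$ and $U_2$ with label $k$. Make them orthonormal, orthogonal to the earlier columns, and orthogonal to the corresponding parts of the first $k$ queries. At the end, choose all remaining columns in the same way, orthogonal to all queries.

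At the $k$th query, every coordinate with label at least $k$ is then zero. By Lemma~\ref{lem:game}(d), the answer involves only columns with label at most $k$. So it can be given at that time, and it agrees with the final $f$. The label of $s_{T,n}$ is at least $TnH+1$, so $s_{T,n}=0$ at the output. Hence $\|\nabla_\theta f(\hat\theta,\alpha)\|\ge2\varepsilon$ for all $\alpha$.

This proves the theorem except for the term $1$ in the first line of \eqref{eq:C}. That term is the $\Omega(L_{11}\Delta_g\varepsilon^{-2})$ lower bound of \cite{CDHS} for finding an $\varepsilon$--stationary point of an $L_{11}$-smooth function with initial gap $\Delta_g$, applied to games that do not depend on $\alpha$. \qed

\end{document}
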